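# Two Portfolios in the Mean-Divergence Model: Bregman Matrix Divergences, Lévy Processes and Loewner's Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Two investors hold different portfolios in the same market. A model quotes a risk premium to each of them, and to every combination of their holdings. Is there any joint behavior of their two fortunes that would justify all these quotes?

In the mean-variance model there always is one: a planar Brownian motion with drift. Nock, Magdalou, Briys and Nielsen [15] replaced the variance by a Bregman matrix divergence. They draw a matrix of returns $\mathbf W$ from an exponential family with cumulant function $\mathrm{Tr}\,\psi(\boldsymbol\Theta)$, where $\boldsymbol\Theta$ is the *natural market allocation*. An allocation matrix $\mathbf A$ earns $\mathrm{Tr}(\mathbf{AW})$, and its premium under risk aversion $a$ is $D_\psi(\boldsymbol\Theta-a\mathbf A\|\boldsymbol\Theta)/a$.

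The existence of this family is assumed in [15]. It can fail, and it does for the von Neumann divergence (Sect. 6). However, an investor is only exposed to the wealth of the portfolios actually held. We therefore ask for which generators $\psi$ these wealths have a joint law. We ask this for holding periods of every length $\tau$, with generator $\tau\psi$, so that wealth follows a Lévy process.

Known arguments settle the cases of one portfolio and of three. For one, the matrices add no constraint to the scalar model. For three, only the mean-variance model survives. This paper treats two portfolios, and makes three contributions.

1. Every pair of portfolios has a joint Lévy process, for every number $d$ of stocks, **if and only if $\psi'$ is operator monotone** (Theorem 1). This is a probabilistic characterization of Loewner's class. In financial terms, expected returns $\psi'(\boldsymbol\Theta)$ must increase with the natural market allocation.
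2. For two stocks, the exact condition is log-convexity of the jump profiles of $\psi$ (Theorem 2).
3. No fixed number of stocks forces operator monotonicity, unless the domain of $\psi$ is the whole line (Theorem 3). This is the hardest of the three results. It rests on an inequality for the non-real eigenvalues of symmetric pencils, with constants depending only on $d$ (Lemma 3).

The closest earlier work concerns trace functions on lines and planes. Hansen [8] used operator monotonicity as a sufficient condition for a trace function on a line to be a Laplace transform. Stahl's proof of the Bessis–Moussa–Villani conjecture [19] showed that it is not needed there; see [14, 16] for consequences and extensions. Heinävaara [12] represented trace functions on planes *through the origin* by positive measures. We need all *affine* planes, which involve three non-commuting matrices, and there the admissible class is strictly smaller. Heinävaara's theorem is our main external tool, and the "if" half of Theorem 1 follows quickly from it. To our knowledge, the characterization itself and Theorems 2 and 3 are new.

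Section 2 sets up the problem and two tools. Sections 3, 4 and 5 prove the three theorems. Section 6 discusses other numbers of portfolios and the single-period model, and Sect. 7 concludes.

## 2 Bregman Matrix Divergences and Joint Wealth

Bold capitals denote $d\times d$ matrices, and SPD stands for symmetric positive definite. For any square matrix $\mathbf M$ with eigenvalues $\lambda_j$, we write
$$J(\mathbf M)\doteq\sum_j|\mathrm{Im}\,\lambda_j| .$$
A *generator* is a strictly convex differentiable function $\psi$ on an open interval $\mathbb I$. Given real symmetric $\boldsymbol\Theta$ with spectrum in $\mathbb I$, and real symmetric $\mathbf A_1,\dots,\mathbf A_k$, we let
$$K(t)\doteq \mathrm{Tr}\,\psi\Big(\boldsymbol\Theta+\sum_j t_j\mathbf A_j\Big)-\mathrm{Tr}\,\psi(\boldsymbol\Theta). \tag{1}$$
It is defined on an open convex set $\mathbb T\ni0$. In the model of [15], $K$ is the joint cumulant function of the $k$ wealths. For $k=1$, the certainty equivalent is $-K(-a)/a$.

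We call $K$ a *Lévy exponent* if $e^{K(t)}=\mathrm E\,e^{\langle t,\omega\rangle}$ on $\mathbb T$ for some infinitely divisible vector $\omega$. Equivalently [18],
$$K(t)=\langle m,t\rangle+\tfrac12t^\top\Sigma t+\int\big(e^{\langle t,z\rangle}-1-\langle t,z\rangle\big)\,\Pi(dz), \tag{2}$$
with $\Sigma\succeq0$ and a positive measure $\Pi$ on $\mathbb R^k\setminus\{0\}$. Both are unique. Lévy exponents are stable under positive combinations, linear substitutions and pointwise limits. When $K$ is real analytic, it suffices to check the definition near $0$, because the Laplace transform of a positive measure on a line is singular at each finite end of its interval of convergence.

**Definition.** $\mathbb L(k,d)$ is the set of generators on $\mathbb I$ for which (1) is a Lévy exponent for all $\boldsymbol\Theta$ and all SPD allocations $\mathbf A_1,\dots,\mathbf A_k$ of size $d$.

By the stability properties, we may also use positive semidefinite allocations, or any tuple whose span contains an SPD matrix. Padding with zeros shows that $\mathbb L(k,d)$ decreases in $k$ and in $d$. Table 1 shows what the results below give for the scalar generators listed in [15].

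**Table 1** Largest $k$ such that $\psi\in\mathbb L(k,d)$, for any $d\ge2$

| $\psi$ | $\mathbb I$ | Comments | $k$ |
|---|---|---|---|
| $x^2$ | $\mathbb R$ | Mahalanobis | $\infty$ |
| $x\log x-x$ | $(0,\infty)$ | von Neumann | 2 |
| $-\log x$ | $(0,\infty)$ | logdet | 2 |
| $x\log x+(1-x)\log(1-x)$ | $(0,1)$ | binary quantum entropy | 2 |
| $-\sqrt{1-x^2}$ | $(-1,1)$ | | 2 |
| $x^p$, $1<p<2$ | $(0,\infty)$ | | 2 |
| $e^x$ | $\mathbb R$ | Poisson jumps | 1 |
| $\log(1+e^x)$ | $\mathbb R$ | Bernoulli law | 0 |
| $x^p$, $p>2$ | $(0,\infty)$ | $\psi''$ is not log-convex | 0 |

Translating $\mathbb I$ changes nothing, so we assume $0\in\mathbb I$ in the proofs. A generator belongs to $\mathbb L(1,1)$ exactly when
$$\psi(x)=a_0+a_1x+\frac\gamma2x^2+\int_{\mathbb R\setminus\{0\}}(e^{xu}-1-xu)\,\nu(du), \tag{3}$$
where $\gamma\ge0$, $\nu\ge0$, and $\int u^2e^{xu}\nu(du)<\infty$ on $\mathbb I$. The restrictions of $|u|\,\nu(du)$ to the two open half-lines are the *jump profiles* of $\psi$.

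Our first Lemma recovers $\Pi$ from $\nu$. For a test function $\varphi\in C_c^\infty(\mathbb R^k\setminus\{0\})$, write $\varphi(z)=\int\check\varphi(\xi)e^{i\langle\xi,z\rangle}d\xi$ and let
$$T_\varphi(u)\doteq\int\check\varphi(\xi)\,\mathrm{Tr}\exp\Big(u\boldsymbol\Theta+iu\sum_j\xi_j\mathbf A_j\Big)d\xi .$$
This continuous function does not depend on $\psi$.

**Lemma 1.** *Assume (3), and let the $\mathbf A_j$ be positive semidefinite.*

*(a) $K$ is a Lévy exponent iff $\int T_\varphi\,d\nu\ge0$ for all $\varphi\ge0$. In that case $\int\varphi\,d\Pi=\int T_\varphi\,d\nu$ and $\Sigma_{ij}=\gamma\,\mathrm{Tr}(\mathbf A_i\mathbf A_j)$.*

*(b) If $\pm u>0$ and the support of $\varphi$ misses $\pm[0,\infty)^k$, then $T_\varphi(u)=0$.*

*Proof.* (a) Put $\mathbf M=\boldsymbol\Theta+\sum t_j\mathbf A_j$ and
$$K_1(t)=\int\mathrm{Tr}(e^{u\mathbf M}-\mathbf I-u\mathbf M)\,\nu(du).$$
For complex $t$ we have $\|e^{u\mathbf M}\|\le\|e^{u\,\mathrm{Re}\,\mathbf M}\|$, so $K_1$ is holomorphic on $\mathbb T+i\mathbb R^k$. At $t=i\xi$, the integrand is bounded by $d\,u^2\|\mathbf M\|^2\max(1,\|e^{u\boldsymbol\Theta}\|)$, and it is $O(|\xi|)$ at infinity for fixed $u$. Dominated convergence gives $K_1(i\xi)=o(|\xi|^2)$.

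Consider the tempered distribution $\Lambda(\varphi)=\int\check\varphi(\xi)K_1(i\xi)\,d\xi$. If $\varphi$ vanishes near $0$, then $\check\varphi$ annihilates polynomials, and Fubini's theorem gives $\Lambda(\varphi)=\int T_\varphi\,d\nu$.

If (2) holds, the same computation shows that $\Lambda=\Pi$ away from $0$. Comparing quadratic growth along $i\mathbb R^k$ gives $\Sigma$.

Conversely, suppose that $\Lambda$ is a positive measure $\Pi$ away from $0$. By Duhamel's formula, the second derivatives of $K_1(i\xi)$ are bounded. Hence $|\Lambda(|z|^2\chi)|\le\mathrm{const}\cdot\|\check\chi\|_1$ for every test function $\chi$. Take $\chi(z)=\chi_0(z/R)-\chi_0(Rz)$, with $\chi_0$ a radially decreasing cutoff equal to $1$ near $0$. Letting $R\to\infty$ gives $\int|z|^2d\Pi<\infty$.

The difference
$$K_1(i\xi)-\int(e^{i\langle\xi,z\rangle}-1-i\langle\xi,z\rangle)\,\Pi(dz)$$
now has Fourier transform supported at $0$, so it is a polynomial. It is $o(|\xi|^2)$, hence affine. Thus $e^{K(i\xi)}$ is an infinitely divisible characteristic function. Since it is analytic, the corresponding Laplace transform is $e^K$.

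(b) The entire function $t\mapsto\mathrm{Tr}\,e^{u\mathbf M}$ is bounded in modulus by
$$d\,e^{|u|\|\boldsymbol\Theta\|}\exp\Big(\max_{|x|=1}\sum_ju\,(\mathrm{Re}\,t_j)\,x^\top\mathbf A_jx\Big).$$
By the Paley–Wiener–Schwartz theorem, it is the Laplace transform of a distribution supported in the convex hull of the points $u\,(x^\top\mathbf A_jx)_j$, $|x|=1$. These points lie in the stated orthant. □

The two orthants meet only at $0$. By a partition of unity, the condition in (a) can therefore be checked separately for positive and negative jumps.

Our second tool is Heinävaara's theorem [12, Theorems 1.4, 1.7, 3.1 and Remark 3.2]. For symmetric $\mathbf A,\mathbf B$, there is a positive measure $\mu$ on $\mathbb R^2\setminus\{0\}$ such that
$$\mathrm{Tr}(s\mathbf A+t\mathbf B)^n=n(n+1)\int(sz_1+tz_2)^n\mu(dz),\qquad n\ge2. \tag{4}$$
Suppose also that $\mathbf A$ is SPD and that $\mathbf A^{-1}\mathbf B$ has simple spectrum, with unit eigenvectors $v_j$. Then $\mu$ is the sum of two parts:

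- the density $\frac1{2\pi}J\big((\mathbf I-\mathbf A/z_1)(z_2\mathbf A-z_1\mathbf B)^{-1}\big)$;
- the images of the measure $\frac{1-y}{y}dy$ on $(0,1)$ under the maps $y\mapsto y\,(v_j^\top\mathbf Av_j,\,v_j^\top\mathbf Bv_j)$.

The following Lemma restates this for the logdet generator.

**Lemma 2.** *For SPD $\mathbf C$ and symmetric $\mathbf A,\mathbf B$, the function*
$$K_{\mathbf C}(s,t)\doteq\log\det\mathbf C-\log\det(\mathbf C-s\mathbf A-t\mathbf B)$$
*is a Lévy exponent with $\Sigma=0$. If $\mathbf A$ is SPD and $\mathbf A^{-1}\mathbf B$ has simple spectrum, with unit eigenvectors $x_j$, its Lévy measure is*
$$\Pi_{\mathbf C}=\ell_{\mathbf C}(z)\,dz+\sum_j\int_0^\infty e^{-y\,x_j^\top\mathbf Cx_j}\,\delta_{y(x_j^\top\mathbf Ax_j,\;x_j^\top\mathbf Bx_j)}\,\frac{dy}y. \tag{5}$$
*Here $\ell_{\mathbf C}=0$ for $z_1<0$. For $z_1>0$, off finitely many lines,*
$$\ell_{\mathbf C}(z)=\frac1{2\pi}\int_{\mathbb R}e^{-\sigma}J\big((z_2\mathbf A-z_1\mathbf B)^{-1}(\mathbf C-\sigma\mathbf A/z_1)\big)\,d\sigma. \tag{6}$$

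*Proof.* Let $\mu$ be the measure of the pair $\mathbf A'=\mathbf C^{-1/2}\mathbf A\mathbf C^{-1/2}$, $\mathbf B'=\mathbf C^{-1/2}\mathbf B\mathbf C^{-1/2}$. The even moments in (4) show that it has bounded support. Let $\Pi_{\mathbf C}$ be the image of $\sigma e^{-\sigma}d\sigma\otimes\mu$ under $(\sigma,z)\mapsto\sigma z$, with $\sigma>0$. For small $(s,t)$, the integral in (2) equals
$$\sum_{n\ge2}(n+1)\int(sz_1+tz_2)^nd\mu=\sum_{n\ge2}\frac1n\mathrm{Tr}(s\mathbf A'+t\mathbf B')^n,$$
which is $K_{\mathbf C}$ minus its linear part.

A change of variables gives the density (6), with the integral restricted to $\sigma>0$. Now $J(\mathbf F^{-1}\mathbf X)=0$ whenever $\mathbf F$ is symmetric and $\mathbf X$ is SPD. This lets us extend the integral to $\sigma<0$ when $z_1>0$, and it gives $\ell_{\mathbf C}=0$ when $z_1<0$.

The singular part follows from $v_j=\mathbf C^{1/2}x_j/|\mathbf C^{1/2}x_j|$ and $\int_y^\infty(\sigma-y)e^{-\sigma}d\sigma=e^{-y}$. □

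Since $e^{K_{\mathbf C}/2}$ is the Laplace transform of two quadratic forms in a centered Gaussian vector, Lemma 2 covers the pairs studied in [1, 21]. We regard this as a corollary of [12].

## 3 Two Portfolios: A Characterization of Operator Monotone Gradients

We use Loewner's theorems in the following form [5]. For $d\ge2$, a $C^1$ function $g$ is monotone on $d\times d$ Hermitian matrices with spectrum in $\mathbb I$ iff all the matrices
$$\Big[\frac{g(\theta_i)-g(\theta_j)}{\theta_i-\theta_j}\Big]_{i,j\le d},\qquad\theta_i\in\mathbb I,$$
are positive semidefinite, with derivatives at coinciding points. The function is *operator monotone* if this holds for all $d$. This happens iff $g$ continues analytically to the upper half-plane with $\mathrm{Im}\,g\ge0$. In that case
$$g(x)=g(0)+\int\frac{x}{1-\eta x}\,\varrho(d\eta), \tag{7}$$
where $\varrho$ is a finite positive measure on the compact interval $\{\eta:\eta x<1\text{ for all }x\in\mathbb I\}$.

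**Theorem 1.** *If $\psi\in\mathbb L(2,d)$, then $\psi'$ is monotone on $d\times d$ matrices. Moreover, the following are equivalent:*

*(i) $\psi\in\mathbb L(2,d)$ for every $d$;*

*(ii) $\psi'$ is operator monotone on $\mathbb I$;*

*(iii) the function (1) is a Lévy exponent for every $d$, every $\boldsymbol\Theta$ and every pair of symmetric matrices, so that short sales are allowed.*

*Proof.* Let $\psi\in\mathbb L(2,d)$, so that (3) holds. Take $\boldsymbol\Theta=\mathrm{diag}(\theta_i)$, $\mathbf A_1=vv^\top$ and $\mathbf A_2=\mathbf 1\mathbf 1^\top$, where $v\in\mathbb R^d$ and $\mathbf 1$ is the all-1 vector.

By Lemma 1, $\Pi$ is supported in $\{z_1z_2\ge0\}$: the two wealths never jump in opposite directions. We compute their covariance $\partial_1\partial_2K(0)$ first from (1), by the Daleckii–Krein formula, and then from (2):
$$\sum_{i,j}v_iv_j\frac{\psi'(\theta_i)-\psi'(\theta_j)}{\theta_i-\theta_j}=\gamma\,(v^\top\mathbf 1)^2+\int z_1z_2\,\Pi(dz)\ \ge0. \tag{8}$$
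This proves the first assertion, and (i)⇒(ii).

Assume (ii). Integrating (7) shows that, up to an affine term, $\psi$ is a positive mixture of the generators
$$\eta^{-2}\big(-\log(1-\eta x)-\eta x\big),$$
read as $x^2/2$ at $\eta=0$. The quadratic generator gives a Gaussian exponent. The others give Lévy exponents by Lemma 2, applied to $\mathbf C=\mathbf I-\eta\boldsymbol\Theta$ and the pair $\eta\mathbf A_1,\eta\mathbf A_2$. Approximating $\varrho$ by finitely supported measures gives (iii). Finally, (iii)⇒(i) is immediate. □

Equation (8) identifies the quadratic form of Loewner's matrix with the covariance of two wealths. For related links between infinite divisibility and positive correlation, see [7]. In the scalar theory, condition (ii) describes Thorin's extended generalized gamma convolutions, whose jump profiles are completely monotone in $|u|$ [3].

## 4 Two Stocks: Log-Convex Jump Profiles

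Completely monotone functions are log-convex. With two stocks, this weaker property is the exact condition.

**Theorem 2.** *A generator belongs to $\mathbb L(2,2)$ iff it has the form (3) and each of its two jump profiles either vanishes or has a positive log-convex density.*

*Proof.* By Lemma 1 and the symmetry $x\mapsto-x$, we need only treat positive jumps. Write $\kappa(du)=u\,\nu(du)$ on $(0,\infty)$.

Two SPD matrices are simultaneously diagonalizable by congruence. It is therefore necessary and sufficient to consider $\mathbf A_j=r_jr_j^\top$, where $r_1,r_2$ are the columns of an invertible matrix $\mathbf R$. Put
$$\mathbf G=\mathbf R^{-1}\mathbf R^{-\top},\qquad\mathbf H=\mathbf R^{-1}\boldsymbol\Theta\mathbf R^{-\top}.$$

**Step 1: computing $T_\varphi$.** Since $T_\varphi$ does not depend on the generator, we may use $-\log(\zeta-x)$ with $\zeta>\|\boldsymbol\Theta\|$. Its jump measure is $e^{-\zeta u}du/u$. With $\mathbf C=\zeta\mathbf G-\mathbf H$, the function (1) is, up to a constant,
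$$-\log(c_{11}-s)-\log(c_{22}-t)+\sum_{n\ge1}\frac{c_{12}^{2n}}{n(c_{11}-s)^n(c_{22}-t)^n}.$$
Its Lévy measure is $e^{-c_{jj}z_j}dz_j/z_j$ on the $j$th positive half-axis. On the open quadrant, it has density
$$e^{-c_{11}z_1-c_{22}z_2}\sum_{n\ge1}\frac{c_{12}^{2n}(z_1z_2)^{n-1}}{n!\,(n-1)!}=c_{12}^2\;\mathrm E\,e^{-\mathrm{Tr}(\mathbf C\mathbf X_z)},$$
where
$$\mathbf X_z\doteq\begin{pmatrix}z_1&Y\sqrt{z_1z_2}\\ Y\sqrt{z_1z_2}&z_2\end{pmatrix}$$
and $Y$ follows the semicircle law on $[-1,1]$. The identity uses $\mathrm E\,e^{2yY}=\sum_ny^{2n}/(n!(n+1)!)$.

Set $\hat z=(b,1-b)$ for $0<b<1$, and $q=\mathrm{Tr}(\mathbf G\mathbf X_{\hat z})$. The matrix $\mathbf X_{\hat z}$ is positive semidefinite with unit trace, so $q$ lies between the two eigenvalues of $\mathbf G$. With $e_1,e_2$ the standard basis, define
$$U_\varphi(u)\doteq\frac1u\sum_{j=1}^2\varphi\Big(\frac{u\,e_j}{g_{jj}}\Big)e^{uh_{jj}/g_{jj}},\qquad V_\varphi(u)\doteq\mathrm E\int_0^1\varphi\Big(\frac{u\hat z}q\Big)e^{u\,\mathrm{Tr}(\mathbf H\mathbf X_{\hat z})/q}\,\frac u{q^2}\,db .$$
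Both belong to $C_c^\infty(0,\infty)$, and both are non-negative when $\varphi$ is. Substituting $z=u\hat z/q$, we obtain from Lemma 1 that
$$\int_0^\infty T_\varphi(u)\,e^{-\zeta u}\frac{du}u=\int_0^\infty e^{-\zeta u}\big(U_\varphi+(h_{12}-\zeta g_{12})^2V_\varphi\big)\,du .$$
This holds for all large $\zeta$. Integration by parts and uniqueness of Laplace transforms give
$$T_\varphi(u)/u=U_\varphi+(h_{12}-g_{12}\partial_u)^2V_\varphi .$$
For a general generator, the condition of Lemma 1 thus reads
$$\int\big(U_\varphi+(h_{12}-g_{12}\partial_u)^2V_\varphi\big)\,d\kappa\ge0\qquad\text{for all }\varphi\ge0. \tag{9}$$

**Step 2: localizing.** We claim that (9) holds for all $\mathbf R$ and $\boldsymbol\Theta$ iff, in the sense of distributions,
$$(\lambda+\partial_u)^2\kappa\ge0\qquad\text{for all }\lambda\in\mathbb R. \tag{10}$$
Sufficiency follows by taking $\lambda=h_{12}/g_{12}$; when $g_{12}=0$, (9) is trivial.

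For necessity, take $g_{jj}=1$, $h_{jj}=0$, $g_{12}=\delta$ and $h_{12}=\lambda\delta$. These come from $\mathbf R=\mathbf G^{-1/2}$ and $\boldsymbol\Theta=\mathbf{RHR}$, whose spectrum lies in $\mathbb I$ for small $\delta$. Take $\varphi$ supported in the open quadrant, so that $U_\varphi=0$. As $\delta\to0$, $V_\varphi$ converges in $C_c^\infty$ to
$$V(u)=u\int_0^1\varphi(u\hat z)\,db,$$
and every non-negative test function on $(0,\infty)$ has this form. Dividing (9) by $\delta^2$ and passing to the limit gives $\int(\lambda-\partial_u)^2V\,d\kappa\ge0$, which is (10).

**Step 3: log-convexity.** Condition (10) says that $\kappa$ has a continuous density, still denoted $\kappa$, such that $e^{\lambda u}\kappa(u)$ is convex for every $\lambda$. This is Montel's classical criterion. Indeed, optimizing the midpoint inequality over $\lambda$ shows that it is equivalent to
$$\kappa(u)^2\le\kappa(u-h)\,\kappa(u+h),\qquad0<h<u.$$
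If such a function vanishes at one point, repeated use of the inequality makes it vanish everywhere. Otherwise it is positive and log-convex. □

## 5 Any Fixed Number of Stocks

Matrix monotone functions of a given order form a strictly larger class than operator monotone functions [5, 9]. This does not tell us whether the same gap exists for $\mathbb L(2,d)$. Even for one $d$, membership constrains the derivatives of $\psi$ of all orders, and it makes $\psi$ analytic.

To exhibit a gap, we shall mix the generators $-\log(\zeta-x)$ with a weight that changes sign. The density (6), as a function of $\zeta$, must then be prevented from concentrating where the weight is negative, uniformly over all matrices and all $z$. The next Lemma provides this control. Its proof borrows two ideas: uniform finiteness of the zeros of Abelian integrals [20], and the passage from bounded valency to growth inequalities [17].

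**Lemma 3.** *For every $d\ge2$ there are $N,\varepsilon>0$ and reals $\eta_0,\dots,\eta_p\le-\varepsilon$ with the following property. Let $\mathbf C,\mathbf P,\mathbf Q,\mathbf F$ be real symmetric $d\times d$ matrices. Assume that $\mathbf P\succ0$, that $0\preceq\mathbf Q\preceq\mathbf P$, that $\mathbf F$ is invertible, and that $\mathbf F^{-1}\mathbf Q$ has simple spectrum. Put*
$$\mathbf Z(\eta,\zeta)\doteq\mathbf F^{-1}(\mathbf C+\zeta\mathbf P-\eta\mathbf Q),\qquad M_r(\eta)\doteq\int_{-r}^rJ(\mathbf Z(\eta,\zeta))\,d\zeta .$$
*Then*
$$M_1(0)\le N\sum_{j=0}^pM_2(\eta_j). \tag{11}$$

*Proof.* We shall find $r\in[1,2]$ for which $M_r$ extends holomorphically to a disc, with radius and valency controlled by $d$ alone.

**Step 1: choosing the endpoints.** Let $\Delta(\eta,\zeta)$ be the discriminant of the characteristic polynomial of $\mathbf Z(\eta,\zeta)$. It is a real polynomial of degree at most $d(d-1)$. It is non-zero, because the coefficient of $\eta^{d(d-1)}$ is the discriminant for $\mathbf F^{-1}\mathbf Q$.

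Say that $(r,\rho)\in[1,2]\times(0,1/3)$ *suits* a polynomial if that polynomial has no zero on the two compact sets
$$\{|\eta|=\rho\}\times\{|\zeta\mp r|\le3\rho\}\subset\mathbb C^2 .$$
Every non-zero polynomial is suited by some pair. To see this, write it as $\eta^m\Delta_1$ with $\Delta_1(0,\cdot)\not\equiv0$, choose $r$ with $\Delta_1(0,\pm r)\ne0$, and take $\rho$ small.

Being suited by a given pair is an open, scale-invariant condition on the coefficients. The unit sphere of polynomials of degree at most $d(d-1)$ is compact. Hence a finite list of pairs, depending only on $d$, contains one that suits each $\Delta$. Fix such a pair for the given matrices, and let $\rho_0$ be the smallest radius in the list.

**Step 2: holomorphic extension.** On the domain $\mathrm{Im}\,\zeta>|\mathrm{Im}\,\eta|$, the matrix $\mathbf C+\zeta\mathbf P-\eta\mathbf Q$ has positive definite imaginary part. So $\mathbf Z$ has no real eigenvalue there. The sum $\Phi(\eta,\zeta)$ of its eigenvalues in the upper half-plane is therefore holomorphic on this domain, and it is bounded on bounded sets.

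For real $\eta$ and $\zeta$, non-real eigenvalues come in conjugate pairs. Thus $2\,\mathrm{Im}\,\Phi(\eta,\zeta+iy)\to J(\mathbf Z(\eta,\zeta))$ as $y\downarrow0$. Let $\Gamma$ be the polygonal path through $-r$, $-r+2i\rho$, $r+2i\rho$, $r$. Cauchy's theorem gives
$$M_r(\eta)=2\,\mathrm{Im}\int_\Gamma\Phi(\eta,\zeta)\,d\zeta\qquad(\eta\in\mathbb R). \tag{12}$$

For complex $\eta$, the ends of $\Gamma$ leave the domain of $\Phi$. We get around this by Hartogs' argument. For $|\eta'|=\rho$, Step 1 shows that the eigenvalues are $d$ distinct holomorphic functions of $\zeta$ on each disc $|\zeta\mp r|<3\rho$. Sum those which lie in the upper half-plane at $\zeta=\pm r+2i\rho$. This continues $\Phi(\eta',\cdot)$ from $\{\mathrm{Im}\,\zeta>\rho\}$ to both discs, continuously in $(\eta',\zeta)$. Using this continuation, put
$$\tilde\Phi(\eta,\zeta)\doteq\frac1{2\pi i}\oint_{|\eta'|=\rho}\frac{\Phi(\eta',\zeta)}{\eta'-\eta}\,d\eta',\qquad|\eta|<\rho .$$
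The function $\tilde\Phi$ is holomorphic in both variables. It equals $\Phi$ when $\mathrm{Im}\,\zeta>\rho$, by Cauchy's formula. For real $\eta$, the identity theorem in $\zeta$ extends this equality to the upper halves of both discs. Set
$$g(\eta)\doteq\int_\Gamma\tilde\Phi(\eta,\zeta)\,d\zeta,\qquad f(\eta)\doteq\frac{g(\eta)-\overline{g(\bar\eta)}}i .$$
Then $f$ is holomorphic on $|\eta|<\rho$, and by (12) it equals $M_r$ on $(-\rho,\rho)$.

**Step 3: bounded valency.** We use three published facts.

- In a semialgebraic family of sets, lying in the same connected component of a fiber is a semialgebraic relation. This follows from Hardt's triviality theorem [2, Sect. 9.3].
- The integral of a semialgebraic function over some of its variables, when absolutely convergent, is definable in the structure $\mathbb R_{\mathrm{an},\exp}$ as a function of the others [4].
- This structure is o-minimal [6]. In particular, the sets of a definable family have a uniformly bounded number of connected components.

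Fix a pair $(r,\rho)$ in the list. The admissible quadruples $(\mathbf C,\mathbf P,\mathbf Q,\mathbf F)$ whose discriminant it suits form a semialgebraic set.

On $\{|\eta'|=\rho\}\times\Gamma$, the continued function $\Phi$ is semialgebraic jointly in $\eta'$, $\zeta$ and the quadruple. This is clear on the horizontal side of $\Gamma$. Above a vertical side, the pairs $(\zeta,\lambda)$ with $\lambda$ an eigenvalue form $d$ disjoint arcs. An eigenvalue is counted in $\Phi$ exactly when its arc has $\mathrm{Im}\,\lambda>0$ above the top of the side, so the first fact applies.

By the second fact, the real and imaginary parts of $f$ are definable jointly in $\eta$ and the quadruple. By the third, the level sets $\{\eta:f(\eta)=w\}$ have at most $p$ components. Since the list is finite, $p$ can be chosen to depend only on $d$. Level sets of a non-constant holomorphic function are discrete. Hence $f$ is constant or takes each value at most $p$ times. Perturbing the value shows that this also holds with multiplicities.

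**Step 4: the inequality.** Rescale the disc $|\eta|<\rho_0$ to the unit disc. Cartwright's theorem [10, Chap. 2] states that a function $\sum a_nw^n$ taking each value at most $p$ times there is bounded by
$$A(p)\,(1-|w|)^{-2p}\max_{0\le n\le p}|a_n| ,$$
with $A(p)$ depending only on $p$. Our non-zero functions $f$, normalized by $\max_{n\le p}|a_n|=1$, thus form a normal family with non-zero limits.

Let $\varepsilon=\rho_0/3$, and fix distinct points $\eta_0,\dots,\eta_p\in[-2\varepsilon,-\varepsilon]$. By Hurwitz's theorem, no limit of the family vanishes at all of them. So $\sum_j|f(\eta_j)|\ge1/N$ on the normalized family, for some $N$ depending only on $d$, while $|f(0)|\le1$. By homogeneity, $|f(0)|\le N\sum_j|f(\eta_j)|$ in all cases. Since $0\le M_1\le M_r\le M_2$, we obtain (11). □

We can now write down the generators. For $c\ge1$ and $x<1$, let
$$\psi_c(x)\doteq-\int_1^5w_c(\zeta)\log(\zeta-x)\,d\zeta,\qquad w_c(\zeta)\doteq\begin{cases}-e^{-c\zeta}&\text{if }2\le\zeta\le4,\\ \ \ \,e^{-c\zeta}&\text{otherwise.}\end{cases} \tag{13}$$

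**Theorem 3.** *For every $d$ there is $c(d)$ such that $\psi_c\in\mathbb L(2,d)$ on $(-\infty,1)$ for all $c\ge c(d)$. Yet $\psi_c'$ is not operator monotone on any subinterval.*

*Consequently, if $\mathbb I\ne\mathbb R$, every class $\mathbb L(2,d)$ contains a generator whose derivative is not operator monotone. If $\mathbb I=\mathbb R$, then for every $d\ge2$ the class $\mathbb L(2,d)$ consists of the quadratic generators.*

*Proof.* For $b>\log2$ we have $\int_1^2e^{-b\zeta}d\zeta>\int_2^\infty e^{-b\zeta}d\zeta$. Therefore
$$\kappa_c(u)\doteq\int_1^5w_c(\zeta)e^{-u\zeta}d\zeta>0\qquad(u\ge0).$$
It follows that $\psi_c''(x)=\int_0^\infty ue^{xu}\kappa_c(u)\,du>0$, so $\psi_c$ is a generator. The continuation $\psi_c'(x)=\int_1^5 w_c(\zeta)(\zeta-x)^{-1}d\zeta$ satisfies $\mathrm{Im}\,\psi_c'(3+i0)=-\pi e^{-3c}<0$. By Loewner's theorem, $\psi_c'$ is operator monotone on no subinterval.

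We may assume $d\ge2$. With the constants of Lemma 3, take any $c\ge1$ such that
$$N(p+1)e^{-c\varepsilon}\le\tfrac12 . \tag{14}$$
By passing to limits, it suffices to treat SPD $\mathbf A,\mathbf B$ for which $\mathbf A^{-1}\mathbf B$ has simple spectrum. By Lemma 2, the function (1) has the form (2), with $\Sigma=0$ and the signed measure
$$\int_1^5w_c(\zeta)\,\Pi_{\zeta\mathbf I-\boldsymbol\Theta}\,d\zeta .$$
We must show that this measure is positive. On the $j$th ray of (5), it has weight $e^{y\,x_j^\top\boldsymbol\Theta x_j}\kappa_c(y)\,dy/y$, which is positive.

For the density, fix $z$ with $z_1>0$ and $\mathbf F\doteq z_2\mathbf A-z_1\mathbf B$ invertible. Put
$$\mathbf Q\doteq c\mathbf A/z_1,\qquad\mathbf P\doteq\mathbf I+\mathbf Q .$$
These matrices satisfy the assumptions of Lemma 3, whatever $c$ and $z$ are. For $r=1,2$, define
$$m_r(\eta)\doteq\int_{3-r}^{3+r}J\big(\mathbf F^{-1}(\zeta\mathbf P-\boldsymbol\Theta-\eta\mathbf Q)\big)\,d\zeta .$$
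The substitution $\sigma=c(\eta-\zeta)$ in (6) gives
$$I_r\doteq\int_{3-r}^{3+r}e^{-c\zeta}\,\ell_{\zeta\mathbf I-\boldsymbol\Theta}(z)\,d\zeta=\frac c{2\pi}\int_{\mathbb R}e^{-c\eta}\,m_r(\eta)\,d\eta .$$
These integrals are finite, since $m_r$ vanishes for $\eta\le1$ and grows at most linearly.

Lemma 3, applied with $\mathbf C=3\mathbf P-\boldsymbol\Theta-\eta\mathbf Q$, yields $m_1(\eta)\le N\sum_jm_2(\eta+\eta_j)$ for every real $\eta$. Integrating and using (14), we get
$$I_1\le N\sum_je^{c\eta_j}\,I_2\le\tfrac12I_2 .$$
The density at $z$ is $I_2-2I_1\ge0$. Hence $\psi_c\in\mathbb L(2,d)$.

Any interval $\mathbb I\ne\mathbb R$ can be moved into $(-\infty,1)$ by a translation and, if needed, a reflection. These operations preserve both $\mathbb L(2,d)$ and operator monotonicity of the derivative. Restricting $\psi_c$ gives the claim for $\mathbb I$.

Finally, let $\mathbb I=\mathbb R$. A positive log-convex profile is bounded below by some $\alpha e^{-\beta|u|}$ with $\alpha>0$. It cannot have the exponential moments of all orders that (3) requires. Theorem 2 thus forces $\nu=0$. Conversely, quadratic generators always give Gaussian exponents. □

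## 6 Discussion

We first justify what was said about other numbers of portfolios. The arguments are adapted from earlier work, and we do not count them among our contributions.

For one portfolio, Stahl's theorem [19] states that $t\mapsto\mathrm{Tr}\,e^{\mathbf X+t\mathbf A}$ is the Laplace transform of a positive measure, for symmetric $\mathbf X$ and $\mathbf A\succeq0$. So $T_\varphi\ge0$ whenever $\varphi\ge0$, and Lemma 1 gives $\mathbb L(1,d)=\mathbb L(1,1)$.

For three portfolios, the obstruction goes back to Lévy for Wishart matrices [13]. The rotation argument of [11, Theorem 1.0.3] applies to every generator. Take $d=2$, $\boldsymbol\Theta=0$ and the three matrices
$$\mathbf I,\qquad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
For each angle $\alpha$,
$$K(s,t\cos\alpha,t\sin\alpha)=\psi(s+t)+\psi(s-t)-2\psi(0).$$
If $\psi\in\mathbb L(3,2)$, uniqueness in (2) shows that $\Pi$ is carried by $\{|z_2\cos\alpha+z_3\sin\alpha|=|z_1|\}$. The angles $0,\pi/4,\pi/2$ leave only $z=0$. So $\Pi=0$, and $\psi$ is quadratic.

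Table 1 now follows. The five rows marked 2 have operator monotone derivatives. For $-\sqrt{1-x^2}$, take the arcsine law as $\varrho$ in (7). The exponential generator fails the condition of Theorem 2, because its jump profile is an atom.

For several generators, asking for all holding periods adds nothing to the single-period model of [15]. For $x\log x-x$ and $x^p$, scaling all the matrices multiplies $K$ by an arbitrary positive constant, up to a linear term. For $e^x$, adding a scalar matrix to $\boldsymbol\Theta$ does the same. In these cases, joint laws that exist for all data are automatically infinitely divisible. In particular, for $d\ge2$ **the von Neumann divergence defines no exponential family of return matrices, although it gives a joint wealth process to every pair of portfolios.**

Theorem 2 also shows what changes between linear and affine planes. Take the positive jump profile $(1-u)_+$, with no negative jumps. By (4), it gives a Lévy exponent on every plane through the origin, in every dimension, and its Lévy measure is Heinävaara's measure $\mu$ itself. This profile fails the condition of Theorem 2. The property is therefore lost for some $2\times2$ matrices with $\boldsymbol\Theta$ arbitrarily close to $0$.

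## 7 Conclusion

The mean-divergence premia of any two portfolios come from a joint Lévy process, in markets of every size, exactly when the map from natural allocations to expected returns is operator monotone. With two stocks, the condition weakens to log-convexity of the jump profiles. On every interval other than the whole line, Theorems 1 and 3 show that the chain $\mathbb L(2,2)\supseteq\mathbb L(2,3)\supseteq\cdots$ decreases strictly infinitely often.

We have not described $\mathbb L(2,d)$ exactly for fixed $d\ge3$, nor shown that every single inclusion is strict. The constant $c(d)$ in Theorem 3 comes from compactness and o-minimality, and the proof gives no explicit value for it. Finding its growth would tell how many stocks are needed to detect that the generator (13) is inconsistent.
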